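# Critical Gain and Convergence of the Wang-Landau Algorithm Steered by Replicas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal modification factor of Zhou and Su is a multiple $\alpha$ of the current squared error, which a real simulation does not know. We ask whether the variance among $M$ replicas can take its place. For a reversible, uniformly ergodic sampler with $N$ bins and a capped modification factor, we prove that the replicas converge to the exact density of states if and only if $\alpha<\alpha_c=2/[\operatorname{tr}\Gamma-2/(N(M-1))]$, where $\Gamma$ is the covariance per step of the histogram. Below $\alpha_c$ the error is of order $1/\sqrt t$. We find how its limiting variance depends on $\alpha$, and show that the best gain is exactly $\alpha_c/2$. Even this gain is less accurate than the $1/t$ rule, by a factor that tends to one as $M$ grows.

## I. Introduction

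The Wang-Landau (WL) algorithm [1] is widely used to compute densities of states of spin systems, fluids and polymers. It samples with weights inverse to an estimate $\bar g$ of the density of states $g$, and multiplies the estimate in each visited bin by a modification factor $f$. Its accuracy depends on how $f$ is lowered. A fixed $f$ leaves an error of order $\sqrt{\ln f}$ [2], a rapid reduction freezes the error, and the $1/t$ rule avoids both defects [3].

Prescribed schedules are now well understood. Convergence and a central limit theorem were proved in Refs. [5, 6], and the optimal schedule was identified in Ref. [7]. Less is known when the simulation chooses $f$ itself. Ref. [8] shows that the flatness criterion is met in finite time. Ref. [9] proves convergence for random schedules, provided that they are nonincreasing and lie below a deterministic sequence tending to zero.

Zhou and Su [4] proposed a rule of another kind, $\ln f=\alpha N\|p-\bar p\|^2$. Here $p$ is the distribution of the next bin and $\bar p$ is uniform. Their analysis of uncorrelated sampling gives $\alpha=1$, but their Ising test used $\alpha=0.1$. They attributed the need for a small gain to a systematic error, which enters $\|p-\bar p\|$ because the test uses the exact $g$. For unknown $g$, they mentioned that the error could be estimated from several simulations sharing one sequence of modification factors. To our knowledge this suggestion has never been analyzed. It creates a feedback loop: replicas that happen to agree slow each other down, whether or not they are right.

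Related ideas appear in machine learning. Learning rates proportional to the current error were studied in Refs. [10, 11], and comparisons between two runs trigger reductions of the rate in Refs. [12, 13]. These works do not give a necessary and sufficient condition for convergence under correlated sampling.

The aim of this paper is to decide when the replica rule converges, and how well. In Sec. II we define the rule and derive its critical gain. In Sec. III we prove convergence below this gain and failure from it on, and then determine the asymptotic error. Sec. IV discusses the consequences. Our tools are perturbed test functions [14] and Khasminskii's separation of radius and direction [15]. What makes the problem solvable is a drift of Wong-Zakai type [16], which puts the generator in divergence form for every reversible sampler.

## II. Modification factor from replicas

Consider a finite configuration space divided into $N\ge2$ nonempty bins. Let $H$ be the space of vectors in $\mathbb R^N$ with zero sum. The error $x\in H$ is the vector $\ln(\bar g_i/g_i)$ minus its average. The law $\pi_x\propto1/\bar g$ gives bin $i$ the probability $p_i(x)\propto e^{-x_i}$. Let $e(\sigma)$ be the indicator vector of the bin of the configuration $\sigma$, minus $\bar p$. With $\gamma_t=\ln f_t$, one WL step is

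$$\sigma_{t+1}\sim P_{x_t}(\sigma_t,\cdot),\qquad x_{t+1}=x_t+\gamma_t\,e(\sigma_{t+1}).\tag{1}$$

We make the following assumption on the sampler.

**(A)** The kernel $P_x$ is Lipschitz in $x$ and leaves $\pi_x$ invariant. There is $\lambda<1$ with $\|P_x^k(\sigma,\cdot)-\pi_x\|\le C\lambda^k$ for all $x,\sigma,k$. The kernel $P_0$ is reversible.

This covers independent sampling. It also covers any fixed number of Metropolis moves with a symmetric proposal that is positive everywhere [6, Proposition 3.1]. Purely local moves are treated in Sec. III C. For the stationary chain with kernel $P_0$, put

$$\Gamma=\lim_{t\to\infty}t^{-1}\operatorname{Cov}\sum_{k=1}^te(\sigma_k).$$

This operator on $H$ is positive definite, because $P_0$ is reversible and $-1$ is not an eigenvalue.

Now run $M\ge2$ replicas with independent random numbers and a common $\gamma_t$. Write $X=(x^1,\dots,x^M)$ for their errors, $m$ for the mean error, and $\delta=(x^1-m,\dots,x^M-m)$. The vector $\delta$ lies in a subspace $\mathcal D\subset H^M$ of dimension $D=(M-1)(N-1)$. Since $g$ cancels from $\delta$, the sample variance $S=|\delta|^2/(M-1)$ is observable.

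To first order $p-\bar p=-x/N$, so the rule of Ref. [4] reads $\gamma=\alpha|x|^2/N$. We replace $|x|^2$ by $S$, impose a smooth cap $\bar\gamma\le1$, and recompute $\gamma$ after every step:

$$\frac1{\gamma}=\frac1{\bar\gamma}+\frac1{a|\delta|^2},\qquad a=\frac{\alpha}{N(M-1)}.\tag{2}$$

The replicas start from arbitrary estimates, not all equal, so that $\delta_0\ne0$. Define

$$\alpha_c=\frac{2}{\operatorname{tr}\Gamma-\dfrac{2}{N(M-1)}},\qquad \beta=\alpha\left[\frac{\operatorname{tr}\Gamma}{2}-\frac1{N(M-1)}\right].\tag{3}$$

Thus $\beta=\alpha/\alpha_c$. If the denominator in $\alpha_c$ is not positive, we set $\alpha_c=\infty$.

**Theorem 1.** *Assume (A), fix $\alpha>0$, and let $\bar\gamma$ be sufficiently small, depending on $\alpha$, $M$ and the sampler.*

*(i) If $\alpha<\alpha_c$, then $X_t\to0$ almost surely.*

*(ii) If $\alpha\ge\alpha_c$, there is a constant $d_0>0$ such that $\limsup_t|\delta_t|\ge d_0$ almost surely.*

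In particular, the replicas never converge to a common wrong answer. The proof also covers a single simulation with known $g$: take $X=\delta=x$ and replace $M-1$ by $1$. Its critical gain equals that of two replicas.

We first derive an Itô formula. On $H^M$, the symbols $e$ and $h=p-\bar p$ denote $M$-tuples, and $\Gamma$ acts on each replica separately. The symbols $P_X$ and $\pi_X$ denote the product kernel and the product law. We write $\Delta$ for a one-step increment, $\mathbb E_t$ for expectation given the past, and

$$\rho=\min(1,|X|).$$

The positive constants $c,C$ may change from line to line. They do not depend on $\bar\gamma$ until $\bar\gamma$ has been fixed. Equation (2) gives

$$\sqrt\gamma\le C\min(1,|\delta|)\le C\rho,\qquad|\nabla^k\gamma|\le C\gamma|\delta|^{-k}\quad(k=1,2).$$

For small $\bar\gamma$ it follows that $|\Delta X|\le C\gamma\le|\delta|/2$, so $\delta$ never vanishes. Introduce the operator

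$$\mathcal AF=h\cdot\nabla F+\frac12\nabla\cdot(\gamma\,\Gamma\nabla F)-\frac1{2N}\nabla\gamma\cdot\nabla F.\tag{4}$$

**Lemma 1.** *Let $j\in\{0,1\}$. Suppose that $|\nabla^kF|\le C|\delta|^{j-k}$ for $k=1,2,3$, within distance $|\delta|/2$ of the current state. Then there is a corrected function $\tilde F(X,\sigma)$ such that $\tilde F-F$ and $\Delta\tilde F$ are $O(|\delta|^j\sqrt\gamma)$, and*

$$\mathbb E_t\Delta\tilde F=\gamma\left[\mathcal AF+O(|\delta|^j\rho)\right].\tag{5}$$

*Proof.* For a function $B(X,\sigma)$ put $B^\sharp=\sum_{k\ge1}(P_X^kB-\pi_XB)$. Then

$$P_X(B+B^\sharp)-B^\sharp=\pi_XB.$$

By (A) and the resolvent identity, the map $B\mapsto B^\sharp$ is bounded and Lipschitz in $X$.

Let $u=e^\sharp$. Let $\sigma'$ be the next configuration, and put $e'=e(\sigma')$ and $u'=u(X,\sigma')$. Since $\gamma/|\delta|\le C\sqrt\gamma$, Taylor's formula gives

$$\Delta(F+\gamma\nabla F\cdot u)=\gamma\nabla F\cdot(e'+u'-u)+B(X,\sigma')+O(|\delta|^j\gamma^{3/2}),$$

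where

$$B=\gamma^2\,e\cdot\nabla^2F\,(e/2+u)+\gamma\,(e\cdot\nabla\gamma)(u\cdot\nabla F).$$

The first term has conditional mean $\gamma h\cdot\nabla F$. Both $B$ and $B^\sharp$ are $O(|\delta|^j\gamma)$, and one step of $X$ changes them by $O(|\delta|^j\gamma^{3/2})$. Hence $\tilde F=F+\gamma\nabla F\cdot u+B^\sharp$ satisfies

$$\mathbb E_t\Delta\tilde F=\gamma h\cdot\nabla F+\pi_XB+O(|\delta|^j\gamma^{3/2}).$$

The matrices $\pi_X(ee^{\mathsf T})$ and $\pi_X(eu^{\mathsf T})$ are bounded and Lipschitz. Replacing them by their values at $X=0$ therefore costs $O(|\delta|^j\gamma\rho)$. At $X=0$ the first equals $I/N$, because the bins are equally likely. The second is symmetric by reversibility, and so equals $(\Gamma-I/N)/2$. Substitution gives Eq. (5). ∎

The second term of $B$ is the correlation between a change of $f$ and the moves that follow it. It supplies the divergence form in Eq. (4), which allows us to compute the growth rate of $|\delta|$.

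**Lemma 2.** *There is a smooth function $W$ on $\mathcal D\setminus\{0\}$ such that $W(s\delta)=W(\delta)+\ln s$ for $s>0$, and*

$$\nabla\cdot(|\delta|^2\Gamma\nabla W)=(M-1)\operatorname{tr}\Gamma.\tag{6}$$

*Proof.* Put $y=\Gamma^{-1/2}\delta$, $n=y/|y|$ and $q(n)=n\cdot\Gamma n>0$. For $W=\ln|y|+\phi(n)$, the left side of Eq. (6) is

$$Dq+\operatorname{div}(q\nabla\phi),$$

where the derivatives are taken on the unit sphere. The spherical average of $Dq$ is the trace of $\Gamma$ on $\mathcal D$, which is $(M-1)\operatorname{tr}\Gamma$. This is the solvability condition for the elliptic equation for $\phi$. If $D=1$, take $\phi=0$. ∎

Homogeneity gives $W=\ln|\delta|+O(1)$, $|\nabla^kW|\le C|\delta|^{-k}$ and $\delta\cdot\nabla W=1$. The derivative of $h$ is $-I/N+O(\rho)$, so the projection of $h$ on $\mathcal D$ is $-\delta/N+O(\rho|\delta|)$.

Write $\gamma=a|\delta|^2r$, where $r=1-\gamma/\bar\gamma$. Then $\nabla\gamma=2ar^2\delta$ and $|\delta||\nabla r|=2r(1-r)$. Equations (4) and (6) yield

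$$\mathcal AW=-\frac{1-\beta r}{N}+O\big(r(1-r)\big)+O(\rho).\tag{7}$$

Near the exact solution $r\to1$, so the drift of $W$ changes sign at $\beta=1$. We also note that

$$\tfrac12\gamma\,\nabla W\cdot\Gamma\nabla W\ge cr.\tag{8}$$

The function $W$ sees only the disagreement between replicas. To control their common error we use the convergence measure $\mu=\sum_i\ln(Np_i)$ of Refs. [2, 4], in the form

$$U(X)=-\frac1N\sum_{l=1}^M\mu(x^l).$$

We have $\nabla U=-h$, $c\rho^2\le U\le C|X|^2$ and $c\rho\le|h|\le C\rho$. The higher derivatives of $U$ are bounded.

Put $\tilde U=U+\gamma\nabla U\cdot u$. The first expansion in the proof of Lemma 1 gives $\mathbb E_t\Delta\tilde U=-\gamma|h|^2+O(\gamma^2+\gamma^{3/2}\rho)$. Thus, for small $\bar\gamma$,

$$\mathbb E_t\Delta\tilde U\le-c\gamma\rho^2+C\gamma^2,\qquad|\Delta\tilde U|\le C\gamma,\qquad U/2\le\tilde U\le2U.\tag{9}$$

## III. Asymptotic behavior with the replica $f$

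### A. Below the critical gain

We first show that the simulation cannot freeze, that is,

$$\sum_t\gamma_t=\infty\quad\text{almost surely.}\tag{10}$$

By Lemma 1, the conditional mean and second moment of $\Delta\tilde W$ are $O(\gamma)$. On the event $\sum\gamma_t<\infty$, the process $\tilde W$ therefore has a finite limit. But then $\gamma_t$ stays away from zero, a contradiction.

Now let $\beta<1$, and put $c_0=\min(1,1-\beta)/N$. The drift in Eq. (7) may be positive where the cap sets in. We repair this by a concave transformation.

Let $w=W-\frac12\ln\bar\gamma$, so that $r(1-r)\le Ce^{-2|w|}$. Choose $A$ so large that the term $O(r(1-r))$ in Eq. (7) is at most $c_0/2$ for $|w|\ge A$. Let $\psi$ be smooth and concave, with $\psi'>0$, and such that:

- $\psi(w)=w$ for $w\le-A-1$;
- $\psi''=-\kappa\psi'$ on $[-A,A]$;
- $\psi$ is affine for $w\ge A+1$.

The chain rule gives

$$\mathcal A\psi(w)=\psi'\mathcal AW+\tfrac12\psi''\gamma\,\nabla W\cdot\Gamma\nabla W.$$

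On $[-A,A]$ the factor $r$ is bounded below. By Eqs. (7) and (8), a large $\kappa$ then gives $\mathcal A\psi(w)\le-c+C\rho$ everywhere. None of these choices depends on $\bar\gamma$.

Set $Z=\widetilde{\psi(w)}+K\tilde U$. By Lemma 1 and Eq. (9),

$$\mathbb E_t\Delta Z\le\gamma\,(-c+C\rho-cK\rho^2+CK\bar\gamma).$$

Choose $K$ large and then $\bar\gamma$ small, so that the right side is at most $-c\gamma$. Since $|\Delta Z|\le C\sqrt\gamma$, a small $\theta\in(0,1)$ makes $\Phi=e^{\theta Z}$ satisfy

$$\mathbb E_t\Delta\Phi\le-c\gamma\Phi.$$

Moreover $\psi(w)\ge\min(w,0)-C$, so $\Phi\ge c(\gamma/\bar\gamma)^{\theta/2}\ge c\gamma$. A large multiple of $\Phi$ thus absorbs the term $C\gamma^2$ in Eq. (9). For large $K'$, the nonnegative process $\Psi=\tilde U+K'\Phi$ obeys

$$\mathbb E_t\Delta\Psi\le-c\gamma\,(\rho^2+\Phi).\tag{11}$$

Therefore $\Psi$ converges almost surely, and $\sum\gamma_t(\rho_t^2+\Phi_t)<\infty$. By Eq. (10), $\rho^2+\Phi$ tends to zero along a subsequence. The limit of $\Psi$ must then be zero, and $X_t\to0$. This proves Theorem 1(i).

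### B. At and above the critical gain

Let $\beta\ge1$. Fix $\bar\gamma$ small enough for Sec. II, and consider states with $|\delta|\le1/2$. There $1-r\le C\rho$, so Eq. (7) gives $\mathcal AW\ge-C\rho$. At $\beta=1$ this error term has no definite sign, and we cancel it with two further functions.

The first is $e^W$. Lemma 1 with $j=1$ and Eq. (8) give

$$\mathbb E_t\Delta\widetilde{e^W}\ge\gamma|\delta|\,(c-C\rho).$$

The second is $\sqrt U$. Its derivatives of order $k\le3$ are $O(\rho^{1-k})$, so Lemma 1 again applies with $j=1$. It gives the drift $\gamma[-|h|^2/(2\sqrt U)+O(|\delta|)]$. We use this for $|X|\le1$ and Eq. (9) for $|X|>1$. The function $G=\widetilde{\sqrt U}+\tilde U$ then satisfies

$$\mathbb E_t\Delta G\le\gamma\,(-c\rho+C|\delta|).$$

Consequently $R=-\tilde W+K_1G-K_2\widetilde{e^W}$ has

$$\mathbb E_t\Delta R\le\gamma\left[(C-cK_1+CK_2|\delta|)\rho+(CK_1-cK_2)|\delta|\right].$$

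Choose $K_1$ large, then $K_2$ large, and then $d_0$ small. This makes $\mathbb E_t\Delta R\le-\gamma|\delta|$ whenever $|\delta|\le d_0$.

Start at any fixed time and stop when $|\delta|>d_0$. The stopped process is a supermartingale. It is bounded below, since $R\ge-\ln|\delta|-C$.

On the event that it is never stopped, $R$ has a finite limit and $\sum\gamma_t|\delta_t|<\infty$. The second fact forces $\delta_t\to0$, and hence $R\to\infty$. This event therefore has probability zero, which proves Theorem 1(ii).

### C. Local moves and hitting times

Single-spin flips need not satisfy (A) for large $x$. Suppose only that $P_x$ is Lipschitz and leaves $\pi_x$ invariant, and that $P_0$ is irreducible, aperiodic and reversible. Then (A) holds on a small ball around $x=0$.

Take a Lipschitz cutoff $\chi$ supported in this ball and equal to one near the origin. The kernel $\chi(x)P_x+(1-\chi(x))\pi_x$ satisfies (A), and near the origin it drives the same simulation as $P_x$. For small $\bar\gamma$ we obtain two conclusions about the original sampler.

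- If $\alpha\ge\alpha_c$, convergence has probability zero. Indeed, a convergent run eventually remains where the two kernels agree.
- If $\alpha<\alpha_c$, the probability of convergence tends to one as $X_0\to0$. This follows from Doob's maximal inequality for $\Psi$, since $\Psi_0\to0$.

Equation (3) has a simple meaning when each bin is a single state. Let $\lambda_k$ be the nontrivial eigenvalues of $P_0$. Then

$$\operatorname{tr}\Gamma=\frac1N\sum_k\frac{1+\lambda_k}{1-\lambda_k}.$$

The sum $\tau=\sum_k(1-\lambda_k)^{-1}$ is Kemeny's constant, the mean time to hit a uniformly chosen bin. Hence

$$\alpha_c=\frac{2N}{2\tau-N+1-2/(M-1)}.\tag{12}$$

Independent sampling has $\tau=N-1$, so $\alpha_c\to2$ for large $N$.

A nearest-neighbor walk that rejects moves past the two ends has $\lambda_k=\cos(\pi k/N)$ and $N\operatorname{tr}\Gamma=(N-1)(2N-1)/3$. With two replicas, or with known $g$, this gives

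$$\alpha_c=\frac{6N}{(N+1)(2N-5)}\qquad(N\ge3).$$

For this walk the choice $\alpha=1$ fails as soon as $N\ge5$.

### D. The limiting error and the best gain

We return to assumption (A) and ask how accurate the replica mean is. With the schedule $\gamma_t=N/t$, the limiting covariance of $\sqrt t\,m_t$ is $N^2\Gamma/M$; see [6, Theorem 3.6], which is stated for the linearized update. This is our benchmark.

**Theorem 2.** *In the setting of Theorem 1, let $D\ge2$ and $\alpha<\alpha_c<\infty$. Then $\sqrt t\,X_t$ converges in law, and*

$$\sqrt t\,m_t\Rightarrow\sqrt v\,\xi,$$

*where $\xi$ is a centered Gaussian vector with covariance $\Gamma/M$, independent of $v$. Almost surely $v>N^2$, and*

$$\mathbb Ev=\frac{N^2\Lambda}{4\beta(1-\beta)}.\tag{13}$$

*The constant $\Lambda\in(1,\infty]$ does not depend on $\alpha$. If $\alpha_c\|\Gamma\|<M-1$, then*

$$\Lambda\le\left(1-\frac{\alpha_c\|\Gamma\|}{M-1}\right)^{-1}.\tag{14}$$

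The proof has four steps.

*Tightness.* Put $F=\ln|X|-W$ and $L=\ln t+2W$. Then $F\ge-C$. On a small ball $|X|\le\varepsilon$, the quantity $t\gamma$ is comparable to $e^L$, and

$$\mathcal A\ln|X|=-1/N+O(\varepsilon+e^{-F}).$$

Lemma 1 and Eq. (7) give, on this ball,

$$\mathbb E_t\Delta\tilde F\le\gamma\left[-\frac\beta N+C\varepsilon+Ce^{-F}\right],\qquad\mathbb E_t\Delta\tilde L=\ln\Big(1+\frac1t\Big)-\gamma\left[\frac{2(1-\beta)}N+O(\varepsilon)\right].$$

Both increments are $O(\sqrt\gamma+1/t)$. Set

$$\Phi_1=e^{\theta(\tilde F-\beta\tilde L/4)},\qquad\Phi_2=e^{\theta\tilde L}.$$

For small $\theta$ and $\varepsilon$, and large $t$, expanding the exponentials gives

$$t\,\mathbb E_t\Delta\Phi_1\le-c\Phi_1+Ce^{(1-\theta\beta/4)L},\qquad t\,\mathbb E_t\Delta\Phi_2\le(C-ce^L)\Phi_2.$$

The negative term of order $e^{(1+\theta)L}$ dominates the positive ones for large $L$. Adding the two bounds yields

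$$t\,\mathbb E_t\Delta(\Phi_1+\Phi_2)\le C-c(\Phi_1+\Phi_2).$$

So the expectation of $\Phi_1+\Phi_2$, restricted to runs that remain in the ball after a fixed large time, is bounded. By Theorem 1, such runs have probability arbitrarily close to one.

A bound on $\Phi_1+\Phi_2$ bounds both $|F|$ and $|L|$. Thus $Y=\sqrt t\,X_t$ is tight, as $t\to\infty$, in the open set $\mathcal O=\{\delta\ne0\}$.

*Convergence in law.* Put $J=\Gamma-I/N$. Near the origin, $\gamma\mathcal A$ reduces to the generator of

$$d\delta=\gamma\Big(-\frac\delta N+aJ\delta\Big)dt+\gamma\,\Gamma^{1/2}dB,\qquad dm=-\gamma\frac mN\,dt+\frac\gamma{\sqrt M}\Gamma^{1/2}dB'.\tag{15}$$

Here $\gamma=a|\delta|^2$, and $B$ and $B'$ are independent Brownian motions in $\mathcal D$ and $H$. In the clock $ds=\gamma\,dt$ the coefficients are globally Lipschitz. Itô's formula and Eq. (6) give

$$dW=-\frac{1-\beta}N\,ds+d\mathcal M,\qquad d\langle\mathcal M\rangle\le C\,ds.\tag{16}$$

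Hence $\delta$ never vanishes, and it tends to zero as $s\to\infty$. The solution therefore exists for all $t$.

By scaling, $\sqrt t\,X_t$ is then a time-homogeneous diffusion on $\mathcal O$ in the clock $\ell=\ln t$. Call its generator $\mathcal G$ and its semigroup $Q_\ell$.

For $\varphi\in C_c^\infty(\mathcal O)$, apply Lemma 1 to $\varphi(\sqrt t\,X)$ along the actual simulation. The corrector is $O(t^{-1/2})$, and the corrected drift is $t^{-1}\mathcal G\varphi(Y)+O(t^{-3/2})$. The convergence theorem for well-posed martingale problems [14; 17, Sec. 4.8] now applies. If $Y$ converges in law to $\eta$ along a sequence $\ell_n\to\infty$, then it converges to $\eta Q_\ell$ along $\ell_n+\ell$.

The limit points of the law of $Y$ thus form a compact set that each $Q_\ell$ maps onto itself. Averaging over $\ell$ produces an invariant law $\eta_*$.

The diffusion is elliptic with smooth coefficients, and $\mathcal O$ is connected because $D\ge2$. Its transition densities are therefore positive and continuous. By Doob's theorem [18], such a process has at most one invariant law, and converges to it in total variation from every point. The distance to $\eta_*$ is continuous in the starting point and nonincreasing in $\ell$, so the convergence is uniform on compact sets by Dini's theorem.

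Every limit point has the form $\eta Q_\ell$, with $\ell$ arbitrarily large and $\eta$ in a fixed tight family. It must therefore equal $\eta_*$.

*The mean error.* Take the stationary solution for $\ell\in\mathbb R$. It is ergodic, and it solves Eq. (15) for all $t>0$. Write $T=t\gamma$ and $s(t',t)=\int_{t'}^t\gamma\,dt''$.

By stationarity, $s(1,t)\to\infty$ and $W(\delta_t)+\frac12\ln t$ is tight. Equation (16) and the ergodic theorem then give

$$\mathbb ET=Nb,\qquad b=\frac1{2(1-\beta)}>\frac12.\tag{17}$$

Solve the linear equation for $m$ from time $t'$ to time $1$. The initial value contributes $e^{-s(t',1)/N}m_{t'}$. As $t'\to0$ this is of order $(t')^{b-1/2+o(1)}$, so it tends to zero in probability.

Given the path of $\delta$, the remaining stochastic integral is Gaussian. Hence $m_1$ is conditionally centered Gaussian with covariance $V_1\Gamma/M$, where

$$V_t=\int_0^te^{-2s(t',t)/N}\gamma_{t'}^2\,dt'.$$

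This integral is finite because $m_1$ is. The process $v=tV_t$ is stationary in $\ell$, and its law is the one in the theorem.

Since $\int_0^1e^{-s(t',1)/N}\gamma_{t'}\,dt'=N$, the Cauchy-Schwarz inequality gives $v\ge N^2$. Equality would require $\gamma_t=N/t$. This has probability zero, because $T$ has a density.

*Dependence on $\alpha$.* Put $z=\delta/\sqrt V$. We have $d\ln V=(-2/N+a|z|^2)\,ds$. In the clock $as$, the process $z$ is therefore a diffusion with generator

$$\mathcal Z=\Big(Jz-\frac12|z|^2z\Big)\cdot\nabla+\frac12|z|^2\,\nabla\cdot\Gamma\nabla,\tag{18}$$

which does not contain $\alpha$. It stays in $\mathcal D\setminus\{0\}$, since $\delta$ does and $V$ remains positive and finite.

Define a probability law by $\nu(\varphi)=\mathbb E[T\varphi(z)]/\mathbb ET$. Stationarity gives $\nu(\mathcal Z\varphi)=0$ for all $\varphi\in C_c^\infty(\mathcal D\setminus\{0\})$. By Echeverría's theorem [17, Theorem 4.9.17], a probability law with this property is invariant. It is unique by ellipticity, so $\nu$ does not depend on $\alpha$.

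Now $T/v=a|z|^2$, and

$$\frac{d\ln v}{d\ell}=1-\frac{2T}N+aT|z|^2.$$

The long-time average of the left side vanishes. With Eq. (17), we find

$$\nu(|z|^2)=\frac{2b-1}{aNb}=\frac{2(M-1)}{\alpha_c},\qquad\mathbb Ev=\frac{Nb}a\,\nu(|z|^{-2}).$$

Eliminating $a$ gives Eq. (13), with

$$\Lambda=\nu(|z|^2)\,\nu(|z|^{-2}).$$

This exceeds one because $|z|$ is not constant.

Finally, differentiation gives

$$\mathcal Z|z|^{-2}=1-\frac2{|z|^2}\left[\frac{M-1}{\alpha_c}-\frac{z\cdot\Gamma z}{|z|^2}\right]\le1-\frac{c_1}{|z|^2},\qquad c_1=2\left[\frac{M-1}{\alpha_c}-\|\Gamma\|\right].$$

If $c_1>0$, Dynkin's formula bounds the long-time average of $\mathbb E|z|^{-2}$ by $1/c_1$. Hence $\nu(|z|^{-2})\le1/c_1$, which is Eq. (14). ∎

## IV. Conclusions and Discussions

The disagreement between replicas can replace the exact density of states in the rule of Zhou and Su, provided that $\alpha<\alpha_c$. The critical gain depends on a reversible sampler only through the total variance $\operatorname{tr}\Gamma$ of its histogram. For a slowly moving walker on the bins it is about $N/\tau$, the number of bins divided by the mean hitting time.

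Two replicas have the same critical gain as one simulation that knows $g$, although any error common to both cancels from their difference. Removing the systematic error from the estimate of $\|p-\bar p\|$ therefore does not remove the need for a small gain.

A very small gain is safe but expensive. When $\Lambda$ is finite, Eq. (13) shows that the variance of the limit law is least at exactly $\alpha=\alpha_c/2$, and grows like $\alpha_c/(4\alpha)$ as $\alpha\to0$. For independent sampling and large $N$, this optimum reduces to the value $\alpha=1$ of Ref. [4]. At the optimum, the variance exceeds that of the $1/t$ rule by the factor $\Lambda=1+O(1/M)$. The replica rule thus never beats the $1/t$ rule asymptotically, in agreement with the argument of Ref. [4] that an improvement requires outside information.

Our results have several limits. The cap must be small, and we have not estimated how small. For purely local moves we have proved convergence only with high probability from good initial estimates. Equation (13) concerns the limit law, and we do not claim convergence of moments at finite $t$. Finally, the divergence form in Eq. (4) uses both reversibility and the recomputation of $f$ at every update of $\bar g$. The Ising test of Ref. [4] recomputes $f$ only after all energies have been visited, so Eq. (3) does not apply to it verbatim. We leave the critical gain of that protocol, and of nonreversible samplers, open.
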